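\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\RR{\mathbb{R}}
\def\supp{\operatorname{supp}}
\def\adj{\operatorname{adj}}
\def\ex{\operatorname{ex}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}

\begin{document}

\begin{center}
{\large\bf Realizing antichains in symmetric threshold-linear networks}
\medskip

{\small Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Curto and Morrison proved that the supports of the stable fixed points of a symmetric threshold-linear network form an antichain, and asked which antichains occur. We prove a converse to their theorem for almost all antichains, up to a size that is optimal within logarithmic factors. If $N\le n^2/(\ln n)^{12}$, then almost every antichain of $N$ subsets of $n$ neurons is {\it exactly} the family of stable supports of a symmetric inhibitory network with uniform drive. These patterns are dense, and the network has no hidden neurons and no spurious stable states. The statement fails once $N$ reaches $(\frac12+\alpha)n^2$, for any fixed $\alpha>0$. We also show that the number of realizable antichains is $2^{\Theta(n^3)}$, and that every antichain of $N$ sets whose pairwise differences contain at least $4(N+1)\ln(2N)$ neurons is realizable. As an application, the antichain property becomes necessary and sufficient when neurons are replaced by large enough assemblies. The proofs combine distance geometry with a symmetric form of bit extraction.
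\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}

This paper concerns the collections of patterns that a threshold-linear network can hold as stable fixed points. The firing rates $x\in\RR^n_{\ge0}$ of such a network obey
\begin{equation}\label{eq:network}
\frac{dx_e}{dt}=-x_e+\Big[\sum_{f=1}^nW_{ef}x_f+\theta\Big]_+,\qquad e\in[n]=\{1,\dots,n\},
\end{equation}
where $[y]_+=\max\{0,y\}$ and all neurons receive the same drive $\theta$. Throughout, $W$ is symmetric with zero diagonal, and {\it stable} means asymptotically stable in the state space $\RR^n_{\ge 0}$. The pattern held by a stable fixed point is its support, the set of neurons with positive firing rate.

We first review what is known about these supports, and then state our results, Theorems~\ref{thm:random}--\ref{thm:separated}, and give an application. Section~\ref{sec:prelim} translates the problem into one about quadratic forms on a simplex. Section~\ref{sec:conditions} contains a general sufficient condition for a family of patterns to occur, and Section~\ref{sec:geometry} a geometric way of verifying it. The theorems are deduced in Section~\ref{sec:proofs}, with one counting argument left to the Appendix.

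\subsection{Realizable antichains}

Call a family of subsets of $[n]$ {\it realizable} if it is the family of supports of all the stable fixed points of some network~\eqref{eq:network}. Our starting point is the main theorem of Curto and Morrison.

\begin{theorem*}[{\cite[Theorem 1.1]{CM}}]
Every realizable family is an antichain: none of its members contains another.
\end{theorem*}

They left open which antichains are realizable. In the positive direction, they showed that the maximal cliques of any graph are realizable \cite[Theorem 1.3]{CM}. This yields $2^{\binom n2}$ antichains. It cannot realize more than $O(\log n)$ uniformly random patterns, because beyond that point every pair of neurons lies in a common pattern.

A parallel question has a longer history in evolutionary game theory. There the antichain property is due to Bishop and Cannings \cite{BC}; for an extension to Lotka--Volterra systems see \cite{HP}. Vickers and Cannings \cite{VC} began the study of attainable families of supports and found antichains that cannot occur. Recursive constructions appear in \cite{BCV}, and structured examples with exponentially many supports in \cite{BSU}. For threshold-linear networks, Curto, Degeratu and Itskov \cite{CDI} studied the exact encoding of permitted sets, where the drive may change from one pattern to the next. When random firing rates are prescribed along with the supports, the replica calculation of Sch\"onsberg, Roudi and Treves \cite{SRT} gives a capacity linear in $n$ for dense patterns. We know of no earlier result that realizes a uniformly random antichain of superlinear size.

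\subsection{Summary of main results}

Our first result says that the antichain property is the only constraint on typical families of nearly quadratic size, and that it is no longer the only one at quadratic size.

\begin{theorem}[Generic converse to the antichain property]\label{thm:random}
Let $\mathcal A$ be chosen uniformly among the antichains of subsets of $[n]$ with $N=N(n)\ge1$ members, and let $n\to\infty$.
\begin{itemize}
\item[(i)] If $N\le n^2/(\ln n)^{12}$, then $\mathcal A$ is realizable with probability tending to $1$.
\item[(ii)] If $(\frac12+\alpha)n^2\le N\le\binom n{\lfloor n/2\rfloor}-n^2$ for a fixed $\alpha>0$, then $\mathcal A$ is realizable with probability tending to $0$.
\end{itemize}
\end{theorem}

Part (ii) is an application of a standard counting method; the substance is in part (i). Each pattern in (i) has about $n/2$ active neurons and carries $n$ bits. A network with $\binom n2$ weights therefore holds $n^{3-o(1)}$ prescribed bits in its stable supports. Our second result determines the largest possible amount up to a constant factor.

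\begin{theorem}\label{thm:count}
The number of realizable antichains on $n$ neurons is $2^{\Theta(n^3)}$.
\end{theorem}

The third result involves no randomness. The antichain property says that $|\sigma\setminus\sigma'|\ge1$ for any two distinct stable supports. A quantitative form of this inequality is sufficient.

\begin{theorem}\label{thm:separated}
Let $N\ge2$ and $\sigma_1,\dots,\sigma_N\subseteq[n]$. If $|\sigma_j\setminus\sigma_l|\ge4(N+1)\ln(2N)$ whenever $j\ne l$, then $\{\sigma_1,\dots,\sigma_N\}$ is realizable.
\end{theorem}

All of our networks are inhibitory, and work for every $\theta>0$. Their weights are finely tuned, and some of the active neurons have very small rates; we make no claim about robustness or basin sizes. High precision cannot be avoided in Theorem~\ref{thm:count}, since weights with $b$ bits each describe only $2^{O(bn^2)}$ networks. We leave open the logarithmic gap in Theorem~\ref{thm:random}. We also do not determine the maximum size of a realizable antichain.

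The construction has two parts. We divide the neurons into small groups, and define the {\it address} of a pattern to be the set of groups that it contains entirely. A quadratic form on the groups makes the addresses, and nothing else, stable, and attaches a few freely chosen real numbers to each. A decoder then expands these numbers into the whole pattern. It runs on the same neurons, at much smaller firing rates.

Several ingredients come from earlier work. Sparse addresses stored by pairwise connections go back to \cite{Willshaw}, and structured labels for arbitrary patterns are used in \cite{CF}. The role of the triangle inequality in stability is from \cite{CDI}. Extracting many bits from one real number is a standard technique for feedforward networks \cite{BMM,VYS}, and we do it by iterating a tent map, as in \cite{Telgarsky}. Widely separated scales were used in \cite{MY} to make a one-parameter convex problem visit exponentially many supports. The work here lies in making a decoder operate on the neurons that hold the address, with symmetric weights and uniform drive, without creating any further stable state.

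\subsection{Application: exact storage by cell assemblies}

Suppose each unit of a code is represented by an assembly of $t$ neurons, which are to be active or silent together. A pattern $\sigma\subseteq[m]$ then becomes $\sigma\times[t]$. This multiplies the sizes of all set differences by $t$, so Theorem~\ref{thm:separated} turns the theorem of Curto and Morrison into an equivalence.

\begin{corollary}
Let $\mathcal A$ be a family of $N\ge2$ subsets of $[m]$, and let $t\ge4(N+1)\ln(2N)$. Then $\{\sigma\times[t]\mid\sigma\in\mathcal A\}$ is realizable if and only if $\mathcal A$ is an antichain.
\end{corollary}

Thus any further constraint on stable supports must involve the sizes of the regions of their Venn diagram, and not only which regions are empty.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We index neurons by $e,f$, groups by $u,v$, and patterns by $j,l$. The all-ones vector is $\one$, and $M_\sigma$ is the principal submatrix of $M$ on $\sigma$. For a finite set $V$, let $\Delta_V=\{\lambda\in\RR^V_{\ge0}\mid\one^\top\lambda=1\}$. A vector $\gamma$ is {\it balanced} if $\one^\top\gamma=0$.

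Let $H$ be a symmetric matrix indexed by $V$. A point $\lambda\in\Delta_V$ is {\it critical} for $H$ if
$$H\lambda=\mu\one+\ell,\qquad \ell\ge0,\qquad \ell^\top\lambda=0.$$
We call $\mu=\lambda^\top H\lambda$ its {\it value} and $\ell$ its {\it load}. An equivalent condition is that $(\lambda^\circ)^\top H\lambda\ge\lambda^\top H\lambda$ for all $\lambda^\circ\in\Delta_V$. Two critical points, with loads $\ell$ and $\ell'$, satisfy
\begin{equation}\label{eq:pair}
(\lambda-\lambda')^\top H(\lambda-\lambda')=-\ell^\top\lambda'-(\ell')^\top\lambda\le0.
\end{equation}
A set $S\subseteq V$ is {\it convex} for $H$ if $\gamma^\top H\gamma\ge0$ for all balanced $\gamma\neq0$ supported in $S$. It is {\it strictly convex} if the inequality is always strict.

\subsection{Fixed points and quadratic forms}

Put $M=I-W$. A vector $x\ge0$ is a fixed point of~\eqref{eq:network} exactly when $Mx-\theta\one$ is nonnegative and vanishes on $\sigma=\supp(x)$. If $x$ is stable, then $M_\sigma$ is positive definite \cite{HSS}, \cite[Section 2.2]{CM}. Conversely, if $M_\sigma$ is positive definite and $Mx-\theta\one$ is strictly positive off $\sigma$, then $x$ is stable. Indeed, the system is then affine near $x$, with a block triangular matrix whose diagonal blocks are $-M_\sigma$ and $-I$.

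\begin{definition}
A symmetric matrix $H$ {\it stores} the points $\lambda^1,\dots,\lambda^N\in\Delta_V$ if:
\begin{itemize}
\item[(S1)] each $\lambda^j$ is critical, its load is strictly positive off its support, and its support is strictly convex;
\item[(S2)] every critical point with convex support is one of the $\lambda^j$.
\end{itemize}
\end{definition}

We will twice use Finsler's lemma: if a quadratic form is positive definite on the kernel of a positive semidefinite form, then adding a large multiple of the second makes the first positive definite.

\begin{lemma}\label{lem:normal}
If an $n\times n$ symmetric matrix $Q$ with constant diagonal stores $x^1,\dots,x^N$, then their supports form a realizable family. The network can be taken inhibitory, with any $\theta>0$.
\end{lemma}

\begin{proof}
Let $\tau$ be the diagonal entry, and put $M=(Q+t\one\one^\top)/(\tau+t)$. For large $t$ all entries of $M$ are positive, and $M$ is positive definite on each $\supp(x^j)$ by Finsler's lemma. Thus $W=I-M$ is symmetric and inhibitory, with zero diagonal. For $\theta>0$, the map $x\mapsto x/\one^\top x$ is a bijection from the fixed points onto the critical points of $Q$, and $Mx-\theta\one$ is a positive multiple of the load. By (S1), each $x^j$ gives a stable fixed point. Any stable fixed point has convex support, so by (S2) there are no others.
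\end{proof}

\section{Realizability conditions}\label{sec:conditions}

In this section we reduce the realization of a family of patterns to a property of their addresses.

\subsection{Programmable addresses}

\begin{definition}\label{def:prog}
Sets $K_1,\dots,K_N\subseteq V$ are {\it $d$-programmable} if there is a constant $\kappa\ge1$ with the following property. For every $\rho>0$, one can assign to each $z=(z^1,\dots,z^N)\in([-\rho,\rho]^d)^N$, continuously in $z$, a symmetric matrix $H$, points $\lambda^j\in\Delta_V$ and a $d\times|V|$ matrix $Z$, such that:
\begin{itemize}
\item[(a)] $H$ stores $\lambda^1,\dots,\lambda^N$, and $\supp(\lambda^j)=K_j$;
\item[(b)] $Z\lambda^j=z^j$ for all $j$;
\item[(c)] the value and load of $\lambda^j$ satisfy $|\mu_j|\le\kappa$ and $1/\kappa\le\ell^j_v\le\kappa$ for $v\notin K_j$.
\end{itemize}
\end{definition}

\begin{example}\label{ex:single}
The singletons $K_j=\{j\}$ in $V=[N]$ are $d$-programmable for every $d$. Take $H=\one\one^\top-I$, let $\lambda^j$ be the unit vectors, and let $Z$ have columns $z^j$. No set with two elements is convex, and we can take $\kappa=1$.
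\end{example}

\begin{proposition}[General realizability conditions]\label{prop:main}
Let $\sigma_1,\dots,\sigma_N\subseteq[n]$. Suppose there are signs $\zeta\in\{\pm1\}^n$ and pairwise disjoint subsets $R$ and $O_v$ $(v\in V)$ of $[n]$ such that:
\begin{itemize}
\item[(i)] (sign condition) each $O_v$, and each $\sigma_j\cap R$, contains neurons of both signs;
\item[(ii)] (address condition) the sets $K_j=\{v\in V\mid O_v\subseteq\sigma_j\}$ are $(|R|+3)$-programmable.
\end{itemize}
Then $\{\sigma_1,\dots,\sigma_N\}$ is realizable by an inhibitory network, with any $\theta>0$.
\end{proposition}

The groups $O_v$ and the set $R$ need not cover $[n]$. Nothing is assumed about the way a pattern meets a group that it does not contain.

For the rest of the section we assume (i) and (ii), and put $d=|R|+3$. Number the neurons so that $[n]\setminus R=[n_0]$. Let $B$ be a nonnegative $n\times|V|$ matrix whose column $v$ has support $O_v$ and gives total weight $\frac12$ to each sign. Then $B$ has full column rank, and
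\begin{equation}\label{eq:B}
B^\top\one=\one,\qquad B^\top\zeta=0.
\end{equation}
For $v\notin K_j$, we call the largest element $e_j(v)$ of $O_v\setminus\sigma_j$ the {\it carrier} of $v$. Let $\Theta_j$ be the set of carriers for pattern $j$.

\subsection{The decoder}

We first build a feedforward decoder, described by a triangular matrix $T$. In the next lemma, $y$ will become the net inhibition of the silent neurons, and $w$ will govern the small firing rates.

\begin{lemma}\label{lem:decoder}
There are a matrix $H$ storing points $\lambda^j$ with supports $K_j$, values $\mu_j$ and loads $\ell^j$, an $n\times|V|$ matrix $G$, and a lower triangular $n\times n$ matrix $T$ with unit diagonal and no off-diagonal entries in the rows or columns of $R$, with the following property. For each $j$ there is a vector $y\ge0$ with support $[n]\setminus\sigma_j$ such that $B^\top y=\ell^j$, and such that
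$$w=T(y+\mu_j\one)-G\lambda^j$$
is positive on $\sigma_j$, negative on $\Theta_j$, zero elsewhere, and satisfies $\sum_{e\in R}\zeta_ew_e=0$.
\end{lemma}

\begin{proof}
Let $\kappa$ be as in Definition~\ref{def:prog}, let $\beta$ be the least nonzero entry of $B$, and put
$$c=2\kappa/\beta+1,\qquad a=2\kappa(c+1),\qquad \rho=c.$$
We define a continuous map $(z,t)\mapsto(\hat z,\hat t)$ from the box
$$\big([-c,c]^d\big)^N\times\big([1/a,\,1/(2\kappa)]^{n_0}\big)^N$$
to itself. Given $z$, take $H,\lambda^j,Z$ from Definition~\ref{def:prog}. Fix $j$, and omit it from the notation for $t,y,w$ and $p$.

For $e\le n_0$, put $y_e=0$ if $e\in\sigma_j$, and $y_e=t_e$ if $e\notin\sigma_j\cup\Theta_j$. At the carrier of $v\notin K_j$, define $y$ by $(B^\top y)_v=\ell^j_v$. The left side is a weighted average whose other terms lie in $[0,1/(2\kappa)]$, and the right side lies in $[1/\kappa,\kappa]$. Hence $1/\kappa\le y_e\le\kappa/\beta$ at each carrier. Set
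$$w_e=t_e-y_e,\qquad p_e=2y_e-t_e\in[-1,c-1]\quad(e\le n_0),\qquad p_{n_0+1}=0.$$
For $e\in R\setminus\sigma_j$, put $y_e=1$ and $w_e=0$. For $e\in R\cap\sigma_j$, put $y_e=0$, and let $1/w_e$ be the number of neurons in $R\cap\sigma_j$ with sign $\zeta_e$. The vectors $y$ and $w$ now have the required signs, and satisfy $B^\top y=\ell^j$ and $\sum_R\zeta_ew_e=0$. Finally, define
$$\hat t_e=\frac{c-p_{e+1}}a,\qquad \hat z^j=\big(p_1,\ c,\ \mu_j,\ (y_e+\mu_j-w_e)_{e\in R}\big).$$
These lie in the box, because $(c+1)/a=1/(2\kappa)$ and $\kappa+1\le c$.

By Brouwer's theorem the map has a fixed point, which we now use. There $p_{e+1}=c-at_e=c+a(p_e-2y_e)$. Solving this recurrence gives, for $e\le n_0$,
$$w_e=y_e-p_e=y_e+2\sum_{f<e}a^{e-f}y_f-a^{e-1}p_1-\frac{a^{e-1}-1}{a-1}\,c.$$
Let $T$ have unit diagonal, entries $T_{ef}=2a^{e-f}$ for $f<e\le n_0$, and no other nonzero entries. Let $C$ be the $n\times d$ matrix whose row $e\le n_0$ is
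$$\Big(a^{e-1},\ \frac{a^{e-1}-1}{a-1},\ (T\one)_e,\ 0,\dots,0\Big),$$
and whose row $e\in R$ selects the coordinate belonging to $e$. Neither matrix depends on $j$, and $w=T(y+\mu_j\one)-Cz^j$. Since $z^j=Z\lambda^j$, we can take $G=CZ$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

Fix $H,G,T$ and the $\lambda^j$ from Lemma~\ref{lem:decoder}. We construct a symmetric matrix $Q=Q(\eps)$ with constant diagonal, and show that for small $\eps>0$ it stores points with supports $\sigma_1,\dots,\sigma_N$. The proposition then follows from Lemma~\ref{lem:normal}. All limits below are taken as $\eps\to0$, with the other data fixed.

\medskip\noindent{\it Step 1: the matrix.}
Put $\eps_e=\eps^{e+1}$ for $e\le n_0$ and $\eps_e=\eps$ for $e\in R$, and let $E=\operatorname{diag}(\eps_e)$. Let $P$ be the symmetric matrix with $P_{ef}=\eps_eT_{ef}$ for $f\le e$. Since $\eps_e/\eps_f\to0$ for $f<e\le n_0$, we have
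$$\|P\|\to0,\qquad T_\eps:=E^{-1}P\to T,\qquad E^{-1/2}PE^{-1/2}\to I.$$
So for small $\eps$ the matrix $P$ is positive definite, and $EP^{-1}=(T_\eps^\top)^{-1}$ is bounded. Put $B_\eps=B-EG$, and define a symmetric matrix $Q_0$ by
\begin{equation}\label{eq:Q0}
x^\top Q_0x=\min_{\lambda\in\RR^V}\big\{\lambda^\top H\lambda+\xi^\top P^{-1}\xi\big\},\qquad \xi=x-B_\eps\lambda.
\end{equation}
For small $\eps$ the expression in braces has positive definite Hessian in $\lambda$, because $B_\eps\to B$ and $\xi^\top P^{-1}\xi\ge\|\xi\|^2/\|P\|$. The minimizer $\lambda$ and the vector $F=P^{-1}\xi$ are therefore the unique solution of
\begin{equation}\label{eq:state}
x=B\lambda+E(T_\eps F-G\lambda),\qquad H\lambda=B_\eps^\top F.
\end{equation}
Differentiating~\eqref{eq:Q0} in $x$ gives $Q_0x=F$. Since $B$ has full column rank, we also have
\begin{equation}\label{eq:lambda}
\|\lambda\|=O(\|x\|+\|\xi\|).
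\end{equation}

To equalize the diagonal, put $q=\max_e|(Q_0)_{ee}|$ and
$$\tau=\frac{(1+q)^2}{\eps^2},\qquad\tilde\zeta_e=\zeta_e\sqrt{1-(Q_0)_{ee}/\tau},\qquad Q=Q_0+\tau\tilde\zeta\tilde\zeta^\top.$$
All diagonal entries of $Q$ equal $\tau$. We have $|\tilde\zeta_e-\zeta_e|\le q/\tau$, so~\eqref{eq:B} gives
\begin{equation}\label{eq:zeta}
1/\tau\le\eps^2,\qquad|\tilde\zeta_e-\zeta_e|\le\eps^2,\qquad\sqrt\tau\,|\tilde\zeta^\top B\gamma|\le\eps\|\gamma\|_1\quad(\gamma\in\RR^V).
\end{equation}

\medskip\noindent{\it Step 2: a critical point with support $\sigma_j$.}
Fix $j$, and write $e(v)=e_j(v)$. Consider the following square linear system in the unknowns $\lambda,F,\mu,s$, where $x$ stands for the first expression in~\eqref{eq:state}:
\begin{gather*}
H\lambda=B_\eps^\top F,\qquad F_e=\mu+s\tilde\zeta_e\ \ (e\in\sigma_j),\qquad x_e=0\ \ (e\notin\sigma_j),\\
\one^\top x=1,\qquad\tilde\zeta^\top x+s/\tau=0.
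\end{gather*}
Any solution has $Qx=F-s\tilde\zeta$, which equals $\mu$ on $\sigma_j$.

Substitute $\lambda_v=\eps_{e(v)}\nu_v$ for $v\notin K_j$. Divide each equation $x_e=0$ by $\eps_e$, and the last equation by $\eps$. The coefficients then converge, by~\eqref{eq:B}, \eqref{eq:zeta}, and the fact that the carrier is the last silent neuron of its group. With $\lambda$ now supported in $K_j$ and $w=TF-G\lambda$, the limiting system is
\begin{gather*}
H\lambda=B^\top F,\qquad F_e=\mu+s\zeta_e\ \ (e\in\sigma_j),\qquad w_e=0\ \ (e\notin\sigma_j\cup\Theta_j),\\
w_{e(v)}+B_{e(v),v}\,\nu_v=0\ \ (v\notin K_j),\qquad\one^\top\lambda=1,\qquad\sum_{e\in R}\zeta_ew_e=0.
\end{gather*}
By Lemma~\ref{lem:decoder}, it has a solution with $\lambda=\lambda^j$, $F=y+\mu_j\one$, $\mu=\mu_j$, $s=0$ and $\nu>0$.

The limiting system is nonsingular. To see this, take a solution of the homogeneous system, in which $\one^\top\lambda=0$. For $v\in K_j$, \eqref{eq:B} gives $(H\lambda)_v=\mu$. Thus $\lambda^\top H\lambda=0$, and strict convexity of $K_j$ gives $\lambda=0$ and $\mu=0$. On $R$ we now have $w=F$, so the last equation reads $s|R\cap\sigma_j|=0$. Hence $s=0$, and $F$ vanishes on $\sigma_j$. Suppose $e$ is the least neuron with $F_e\ne0$. Then $w_e=F_e\ne0$, so $e$ is the carrier of some group $v$. The later members of $O_v$ lie in $\sigma_j$, and so $(B^\top F)_v=B_{ev}F_e\ne0$. This contradicts $H\lambda=0$. Therefore $F=0$, and then $\nu=0$.

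It follows that for small $\eps$ the rescaled system has a solution converging to the one above. Call the resulting vector $x^j$; it tends to $B\lambda^j$. We check that $x^j_e>0$ for every $e\in\sigma_j$.
\begin{itemize}
\item If $e\in O_v$ with $v\in K_j$, then $x^j_e\to B_{ev}\lambda^j_v>0$.
\item If $e\in O_v$ with $v\notin K_j$ and $e>e(v)$, then $x^j_e/\eps_{e(v)}\to B_{ev}\nu_v>0$.
\item In all other cases, $x^j_e/\eps_e\to w_e>0$.
\end{itemize}
Also $Qx^j-\mu\one\to y$, which is positive off $\sigma_j$. So $x^j$ is critical with support $\sigma_j$, and its load $y^j$ is bounded away from zero off $\sigma_j$.

\medskip\noindent{\it Step 3: strict convexity.}
We claim that there is a constant $C_0$ such that, for all small $\eps$,
\begin{equation}\label{eq:coercive}
h^\top Qh+C_0\sum_{e\in\Theta_j}h_e^2>0\qquad\text{for all balanced }h\ne0.
\end{equation}
By Finsler's lemma, choose $C_0>0$ so that $\lambda^\top H\lambda+C_0\sum_{e\in\Theta_j}(B\lambda)_e^2$ is positive definite on balanced vectors. This is possible because the sum vanishes only when $\lambda$ is supported in $K_j$.

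Suppose that~\eqref{eq:coercive} fails for unit vectors $h$ along a sequence $\eps\to0$. Let $\lambda,\xi$ attain the minimum in~\eqref{eq:Q0} for $h$. Since $h^\top Q_0h\le0$, we have $\|\xi\|^2\le\|P\|\|H\|\|\lambda\|^2$. With~\eqref{eq:lambda}, this shows that $\xi\to0$ and $\lambda$ is bounded. Along a subsequence, $\lambda\to\lambda^*$ and $h\to B\lambda^*$, so $\lambda^*$ is balanced and nonzero. Dropping nonnegative terms and passing to the limit gives $(\lambda^*)^\top H\lambda^*+C_0\sum_{\Theta_j}(B\lambda^*)_e^2\le0$, a contradiction.

Since $\Theta_j$ is disjoint from $\sigma_j$, \eqref{eq:coercive} shows that $\sigma_j$ is strictly convex. This proves (S1).

\medskip\noindent{\it Step 4: no spurious states.}
Suppose that, along a sequence $\eps\to0$, the matrix $Q$ has a critical point $x\notin\{x^1,\dots,x^N\}$ with convex support. Let $\lambda,\xi$ attain the minimum in~\eqref{eq:Q0}, and put $g=\sqrt\tau\,\tilde\zeta^\top x$. By~\eqref{eq:state},
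$$B^\top Q_0x=B^\top F=H\lambda+G^\top EP^{-1}\xi=H\lambda+O(\|\xi\|).$$
For any $\lambda^\circ\in\Delta_V$, the point $B\lambda^\circ$ lies in $\Delta_{[n]}$. Criticality and~\eqref{eq:zeta} therefore give
\begin{equation}\label{eq:limit}
\lambda^\top H\lambda+\frac{\|\xi\|^2}{\|P\|}+g^2\le x^\top Qx\le(B\lambda^\circ)^\top Qx\le(\lambda^\circ)^\top H\lambda+O(\|\xi\|)+\eps|g|.
\end{equation}
Since $g^2-\eps|g|\ge-\eps^2/4$, it follows from~\eqref{eq:lambda} that $\|\xi\|^2=O\big(\|P\|(1+\|\xi\|)^2\big)$. Hence $\xi\to0$. Along a subsequence, $\lambda\to\lambda^*$ and $x\to B\lambda^*$. The columns of $B$ have disjoint supports, so $\lambda^*\in\Delta_V$, and~\eqref{eq:limit} shows that $\lambda^*$ is critical for $H$.

Let $\gamma$ be balanced and supported in $\supp(\lambda^*)$. Then $B\gamma$ is balanced, and for small $\eps$ it is supported in $\supp(x)$. Using $\gamma$ as a trial vector in~\eqref{eq:Q0}, we obtain
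$$0\le(B\gamma)^\top Q(B\gamma)\le\gamma^\top H\gamma+\gamma^\top G^\top EP^{-1}EG\gamma+\eps^2\|\gamma\|_1^2\longrightarrow\gamma^\top H\gamma.$$
So $\lambda^*$ has convex support. By (S2) for $H$, we have $\lambda^*=\lambda^j$ for some $j$.

Now $h=x-x^j$ is balanced and nonzero, and $0\le h_e=x_e\to0$ for $e\in\Theta_j$. By~\eqref{eq:pair},
$$h^\top Qh+C_0\sum_{e\in\Theta_j}h_e^2\le\sum_{e\in\Theta_j}x_e\,(C_0x_e-y^j_e)\le0$$
for small $\eps$. This contradicts~\eqref{eq:coercive}, and proves (S2). \qed

\section{Some geometric lemmas and Proposition~\ref{prop:address}}\label{sec:geometry}

Example~\ref{ex:single} provides only one address per group. The next result allows up to quadratically many, provided that they fall into clusters which barely overlap.

Let $V=K_1\cup\dots\cup K_N$, and let $[N]$ be partitioned into {\it clusters}. For $J\subseteq[N]$, put $U_J=\bigcup_{j\in J}K_j$. For a cluster $J$, let $X_J$ consist of the elements lying in $K_j$ for at least two indices $j\in J$. For $j\in J$, call $\Pi_j=K_j\setminus X_J$ the {\it private part} of $K_j$, and put $D_j=\Pi_j\cup X_J$. Thus $K_j\subseteq D_j\subseteq U_J$.

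\begin{proposition}\label{prop:address}
Let $d\ge3$, and suppose that:
\begin{itemize}
\item[(i)] $|U_J\cap U_{J'}|\le1$ for distinct clusters $J,J'$;
\item[(ii)] $V$ can be colored with $2d$ colors so that each $\Pi_j$ contains every color;
\item[(iii)] for every cluster $J$, every $j\in J$ and every $v\in V\setminus U_J$, there is $u\in K_j$ such that no cluster $J'$ has $\{u,v\}\subseteq U_{J'}$.
\end{itemize}
Then $K_1,\dots,K_N$ are $d$-programmable.
\end{proposition}

The idea is to make $-H$ a matrix of squared Euclidean distances on each $D_j$, with a very different length scale for each cluster. A triangle with sides from three clusters then violates the triangle inequality. As in \cite[Lemma 4]{CDI}, this keeps it out of every stable support.

We begin with the points $\lambda^j$. Put $m=|V|$ and $\eta=1/(8dm)$, and name the colors $\pm1,\dots,\pm d$. Given $\rho$ and $z$, let $\lambda^j$ equal $\eta$ on $K_j\cap X_J$ and vanish off $K_j$. Let it be constant on the part of $\Pi_j$ of each color, with the constants chosen so that color $\pm i$ has total mass $(2\pm z^j_i/\rho)/(4d)$. This mass lies between $1/(4d)$ and $3/(4d)$, and $X_J$ receives at most $\eta m=1/(8d)$. Hence $\lambda^j\in\Delta_V$, and
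$$\eta\le\lambda^j_u\le\tfrac14\quad(u\in K_j),\qquad\pi_j:=\sum_{u\in\Pi_j}\lambda^j_u\ge\tfrac12.$$
Let row $i$ of $Z$ be $\pm2\rho$ on color $\pm i$, and zero elsewhere. Then $Z\lambda^j=z^j$.

Next we define a symmetric matrix $A^j$ on $D_j$, with zero diagonal. For $v\in X_J$, put $\omega_v=1$; put $g_v=2\eta/\pi_j$ if $v\in K_j$, and $g_v=-\eta$ otherwise. Thus $|g_v|\le4\eta$. For $u\in\Pi_j$, put
$$\omega_u=\frac{1-\sum_{v\in X_J}g_v\lambda^j_v}{1-2\lambda^j_u}\in[\tfrac12,2].$$
For distinct $u,v\in D_j$, let
$$A^j_{uv}=\begin{cases}\omega_u+\omega_v+g_v&\text{if }u\in\Pi_j\text{ and }v\in X_J,\\ \omega_u+\omega_v&\text{if }u,v\in\Pi_j\text{ or }u,v\in X_J.\end{cases}$$
These entries lie in $[1,4]$.

Call a pair of distinct elements {\it linked} if it lies in some $D_j$. By (i), a linked pair lies in $U_J$ for a unique cluster $J$. If it lies in more than one $D_j$, then it lies in $X_J$, where all these $A^j$ have the entry $2$. Give the clusters distinct scales $s_J\in\{1,100^{-1},100^{-2},\dots\}$. We may then define a symmetric matrix $H$ with zero diagonal by
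$$H_{uv}=\begin{cases}-s_JA^j_{uv}&\text{if }u,v\in D_j\text{ and }j\in J,\\ 5/\eta&\text{if }\{u,v\}\text{ is not linked}.\end{cases}$$
All of these data depend continuously on $z$.

\begin{lemma}\label{lem:stored}
Each $D_j$ is strictly convex for $H$. Each $\lambda^j$ is critical, with $|\mu_j|\le3$ and $s_J\eta/2\le\ell^j_v\le5/\eta+3$ for $v\notin K_j$.
\end{lemma}

\begin{proof}
If $\gamma\neq0$ is balanced and supported in $D_j$, then
$$\gamma^\top A^j\gamma=-2\sum_{u\in D_j}\omega_u\gamma_u^2+2\Big(\sum_{u\in\Pi_j}\gamma_u\Big)\Big(\sum_{v\in X_J}g_v\gamma_v\Big)\le(-1+8\eta m)\|\gamma\|^2<0.$$
This proves strict convexity. Put $\bar\omega=\sum_u\omega_u\lambda^j_u\le2$. Directly from the definitions,
\begin{align*}
(A^j\lambda^j)_u&=\bar\omega+\omega_u(1-2\lambda^j_u)+\sum_{v\in X_J}g_v\lambda^j_v=\bar\omega+1&&(u\in\Pi_j),\\
(A^j\lambda^j)_v&=\bar\omega+1-2\lambda^j_v+g_v\pi_j&&(v\in X_J).
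\end{align*}
The last expression is $\bar\omega+1$ for $v\in K_j$, and $\bar\omega+1-\eta\pi_j$ otherwise. So $H\lambda^j$ equals $\mu_j=-s_J(\bar\omega+1)\in[-3,0]$ on $K_j$, and exceeds $\mu_j$ by $s_J\eta\pi_j$ on $D_j\setminus K_j$.

If $v\notin D_j$, then some $u\in K_j$ is not linked to $v$. For $v\notin U_J$, this follows from (iii). Otherwise $v\in\Pi_l$ for another $l\in J$, and any $u\in\Pi_j$ will do, by (i). Since $\lambda^j_u\ge\eta$ and all entries of $H$ are at least $-4$, we get $1\le(H\lambda^j)_v\le5/\eta$.
\end{proof}

\begin{lemma}\label{lem:convex}
Every convex set $S$ for $H$ is contained in some $D_j$.
\end{lemma}

\begin{proof}
This is clear if $|S|\le1$, so assume $|S|\ge2$. Every pair in $S$ is linked, since on an unlinked pair the vector $\gamma=(1,-1)$ has $\gamma^\top H\gamma<0$.

Suppose that the three pairs of a triple $u,v,v'\in S$ belong to three different clusters, and that $\{u,v\}$ has the largest scale $s$. Then $\gamma=(1,1,-2)$ gives
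$$\gamma^\top H\gamma=2H_{uv}-4H_{uv'}-4H_{vv'}\le-2s+32s/100<0,$$
which is impossible. So two of the pairs belong to one cluster $J'$, and the triple lies in $U_{J'}$. Now fix a pair of $S$, lying in $U_J$. By (i), every triple of $S$ through this pair lies in the same $U_J$. Thus $S\subseteq U_J$. Elements of different private parts within $J$ are not linked, so $S$ meets at most one of these parts.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:address}]
Lemma~\ref{lem:stored} gives (S1). It also gives part (c) of Definition~\ref{def:prog}, with $\kappa$ independent of $\rho$ and $z$. Let $\lambda$ be critical with convex support. By Lemma~\ref{lem:convex}, it is supported in some $D_j$. Then~\eqref{eq:pair} and the strict convexity of $D_j$ force $\lambda=\lambda^j$, which is (S2).
\end{proof}

\section{Proof of Theorems~\ref{thm:random}, \ref{thm:count} and~\ref{thm:separated}}\label{sec:proofs}

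The positive statements now follow from suitable choices of groups. For the negative ones we need the following bound, which is proved in the Appendix.

\begin{lemma}\label{lem:count}
At most $2^{(1/2+o(1))n^3}$ families of subsets of $[n]$ are realizable.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
(i) Choose $\sigma_1,\dots,\sigma_N$ independently and uniformly. They are distinct and pairwise incomparable with probability at least $1-N^2(3/4)^n$. Conditioned on this, they form a uniform antichain, so it suffices to treat the independent model.

\smallskip\noindent{\it The groups.}
Let $L=\lceil\ln n\rceil$. Let $R$ consist of $\lceil3\log_2n\rceil$ neurons of each sign, and put $d=|R|+3$. Every $\sigma_j\cap R$ contains both signs, except with probability at most $2Nn^{-3}$. Let $r$ be the largest integer for which
$$m=\lfloor(n-|R|)/r\rfloor\qquad\text{satisfies}\qquad k:=m2^{-r}\ge100dL.$$
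Then $r\sim\log_2n$, $m=\Theta(n/\log n)$ and $k=\Theta(\log^2n)$. Fix $m$ disjoint groups of $r$ neurons outside $R$, each containing both signs, and color the groups as evenly as possible with $2d$ colors. The addresses $K_j\subseteq[m]$ are independent, and contain each element independently with probability $k/m$.

For $J\subseteq[N]$, define the {\it excess} $\ex(J)=\sum_{j\in J}|K_j|-|U_J|$. We claim that the following hold with probability tending to $1$.
\begin{itemize}
\item[(a)] Each $K_j$ has at most $2k$ elements, and more than $4L$ of each color.
\item[(b)] $|K_j\cap K_l|\le4$ for $j\ne l$.
\item[(c)] Each $v\in[m]$ lies in at most $m/(4kL)$ addresses.
\item[(d)] No $J$ with $L\le|J|<2L$ has $\ex(J)\ge2|J|-2$.
\end{itemize}
The expected number of elements of $K_j$ of a given color is at least $49L$. By Chernoff's bounds, (a) fails with probability at most $N\exp(-k/3)+2dN\exp(-6L)=o(1)$. Property (b) fails with probability at most $N^2(k^2/m)^5=o(1)$. The count in (c) is binomial with mean $Nk/m=o(m/(kL))$, so for large $n$ property (c) fails with probability at most $m2^{-m/(4kL)}=o(1)$.

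For (d), fix $J$ of size $s\in[L,2L)$, and put $t=m/(sk^2)>1$. The excess is a sum of $m$ independent copies of $[Y-1]_+$, where $Y$ is binomial with parameters $s$ and $k/m$. Since $tsk/m=1/k$,
$$\mathbb E\,t^{[Y-1]_+}\le1+\sum_{i\ge2}\frac{(sk/m)^i\,t^{i-1}}{i!}\le1+\frac1{tk^2}=1+\frac sm.$$
By Markov's inequality, $\ex(J)\ge2s-2$ has probability at most $3^st^{2-2s}$. There are at most $(3N/s)^s$ choices of $J$, so (d) fails with probability at most
$$\sum_{L\le s<2L}m^2\Big(\frac{9Nsk^4}{m^2}\Big)^s.$$
The ratio in parentheses is $O(N(\log n)^{11}/n^2)=O(1/\log n)$. As $s\ge\ln n$, the sum tends to zero. This proves the claim.

\smallskip\noindent{\it The clusters.}
Start from the partition of $[N]$ into singletons. As long as two classes $J,J'$ have $|U_J\cap U_{J'}|\ge2$, merge such a pair, chosen by a fixed rule. The final classes are our clusters, and they satisfy condition (i) of Proposition~\ref{prop:address}. Since
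$$\ex(J\cup J')=\ex(J)+\ex(J')+|U_J\cap U_{J'}|,$$
every class that arises has $\ex(J)\ge2|J|-2$. The first class to reach size $L$ or more would have size less than $2L$, contrary to (d). So all clusters have fewer than $L$ members. By (b), each $\Pi_j$ omits at most $4L$ elements of $K_j$, and then (a) gives condition (ii).

For condition (iii), fix $j$ and run the same procedure on $[N]\setminus\{j\}$. Call the resulting classes {\it reduced clusters}; under (d) they too have fewer than $L$ members. Every cluster not containing $j$ lies inside a reduced cluster. This follows by induction on the merges that formed it, since two classes whose unions share two elements cannot lie in different reduced clusters.

For $v\in[m]$, let $\Gamma_j(v)$ be the union of the sets $U_{J'}$ that contain $v$, where $J'$ ranges over the reduced clusters. Under (a), (c) and (d),
$$|\Gamma_j(v)|\le\frac m{4kL}\cdot2kL=\frac m2.$$
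The set $\Gamma_j(v)$ is independent of $K_j$. Hence the event that both $|\Gamma_j(v)|\le m/2$ and $K_j\subseteq\Gamma_j(v)$ has probability at most $(1-k/m)^{m/2}\le\exp(-k/2)$. Since $Nm\exp(-k/2)\to0$, with probability tending to $1$ there is an element $u\in K_j\setminus\Gamma_j(v)$ for every $j$ and $v$. Let $J$ be the cluster of $j$, and let $v\notin U_J$. Any cluster $J'$ with $v\in U_{J'}$ omits $j$, so $U_{J'}\subseteq\Gamma_j(v)$ and $u\notin U_{J'}$. This is condition (iii).

Let $V=\bigcup_jK_j$, and regard the neurons of the other groups as belonging to no group. By Proposition~\ref{prop:address} the addresses are $d$-programmable, and Proposition~\ref{prop:main} completes the proof of (i).

\smallskip
(ii) We may assume $\alpha\le\frac12$. Put $S=\binom n{\lfloor n/2\rfloor}$ and $N_0=\lceil(\frac12+\alpha)n^2\rceil$, so that $N_0\le N\le S-N_0$. Counting only subfamilies of a middle layer, the number of antichains with $N$ members is at least
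$$\binom SN\ge\binom S{N_0}\ge(S/N_0)^{N_0}=2^{(1/2+\alpha-o(1))n^3}.$$
By Lemma~\ref{lem:count}, the realizable proportion tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
The upper bound is Lemma~\ref{lem:count}. For the lower bound, let $n$ be large and choose a prime $p\ge11$ between $n/100$ and $n/50$. Put $V=[10]\times\mathbb Z_p$ and
$$K_{a,b}=\{(i,a+ib)\mid i\in[10]\}\qquad(a,b\in\mathbb Z_p).$$
Two of these sets share at most one element. Take singleton clusters, and color $V$ by the first coordinate. Conditions (i) and (ii) of Proposition~\ref{prop:address} hold with $d=5$. For (iii), take $u$ to be the element of $K_{a,b}$ with the same first coordinate as $v$.

Let $R$ and the $O_v$ be disjoint pairs of neurons of opposite signs. At least $n/2$ neurons remain. Let $\sigma_{a,b}$ consist of $R$, the groups $O_v$ with $v\in K_{a,b}$, and an arbitrary subset of the remaining neurons. By Proposition~\ref{prop:main}, each resulting family is realizable. Different choices give different families, so there are at least $2^{p^2n/2}\ge2^{n^3/20000}$ of them.
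\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separated}]
Give each neuron an independent uniform label in $\{0,1,\dots,N\}$ and an independent uniform sign. We ask that every $\sigma_j\setminus\sigma_l$, $j\neq l$, contain both signs with label $0$ and both signs with label $j$. The probability that this fails is at most
$$4N(N-1)\exp\Big(-\frac{4(N+1)\ln(2N)}{2(N+1)}\Big)=\frac{N-1}N<1.$$
Fix a successful choice. Let $R$ be the set of neurons with label $0$, and let $O_j$ be the set of neurons of $\sigma_j$ with label $j$. The sign condition of Proposition~\ref{prop:main} holds, and $O_j\subseteq\sigma_l$ exactly when $j=l$. The addresses are therefore singletons, which are programmable by Example~\ref{ex:single}.
\end{proof}

\section{Appendix}

\subsection{Counting realizable families}

We use three published results. The second and third are needed only for degenerate fixed points, at which a silent neuron is exactly at threshold.
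\begin{itemize}
\item {\it Warren's bound} \cite{Warren}, in the form given in \cite{Alon}. There is an absolute constant $c$ such that $p\ge q$ real polynomials of degree at most $D$ in $q$ variables attain at most $(cDp/q)^q$ sign vectors in $\{-,0,+\}^p$.
\item {\it The second-order test} \cite{Mangasarian}. Suppose $x\ge0$ satisfies the first-order conditions for minimizing a quadratic function with Hessian $M$ over $\RR^n_{\ge0}$. Let $\tau$ be the set of coordinates where the gradient vanishes. Then $x$ is a strict local minimizer if and only if $h^\top Mh>0$ for all $h\ne0$ that are supported in $\tau$ and nonnegative off $\supp(x)$.
\item {\it Motzkin's criterion} (see \cite{CHL}). A symmetric matrix is strictly copositive, meaning that its form is positive on nonzero nonnegative vectors, if and only if every principal submatrix whose last row has only positive cofactors has positive determinant. The cofactor of a $1\times1$ matrix is $1$.
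\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Put $M=I-W$. A nonzero stable fixed point has $0<x^\top Mx=\theta\one^\top x$. So $\theta\le0$ accounts for at most two families, and otherwise we can rescale to $\theta=1$.

Let $\mathcal E(x)=\frac12x^\top Mx-\one^\top x$ and $y=Mx-\one$. Along trajectories,
$$\frac{d\mathcal E}{dt}=-\sum_ey_e\min\{x_e,y_e\},$$
which is negative except at fixed points. Hence a stable fixed point is a strict local minimizer of $\mathcal E$. For the converse, note that fixed points $x,x'$ with the same support have $\one^\top x=x^\top Mx'=\one^\top x'$, and thus equal energy. So $\mathcal E$ takes finitely many values at fixed points. A strict local minimizer is therefore an isolated fixed point, and it is stable by Lyapunov's theorem.

By the second-order test, a fixed point with support $\sigma$ is stable if and only if $M_\sigma$ is positive definite and the Schur complement $M_\tau/M_\sigma$ is strictly copositive, where $\tau=\{e\mid y_e=0\}$. The latter condition is vacuous if $\tau=\sigma$.

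For each nonempty $\sigma\subseteq[n]$, consider $\det M_\sigma$, the entries of $\adj M_\sigma$ and of $(\adj M_\sigma)\one$, and the numbers
$$\sum_{f\in\sigma}M_{ef}\big((\adj M_\sigma)\one\big)_f-\det M_\sigma\qquad(e\notin\sigma).$$
These are at most $(n+1)^22^n$ polynomials, of degree at most $n$, in the $\binom n2$ weights. Their signs determine whether $M_\sigma$ is positive definite. If it is, they determine whether $\sigma$ supports a fixed point, and the corresponding set $\tau$. The principal submatrices of $M_\tau/M_\sigma$ are the matrices $M_{\tau'}/M_\sigma$ with $\sigma\subsetneq\tau'\subseteq\tau$. Their determinants and cofactors are those of $M_{\tau'}$ divided by $\det M_\sigma$. By Motzkin's criterion, the signs thus determine the whole family of stable supports.

By Warren's bound, the binary logarithm of the number of sign vectors is at most $\binom n2(n+O(\log n))=(\frac12+o(1))n^3$.
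\end{proof}

\end{document}
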